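# Two Parallel Agents Achieve Square-Root Regret in Adversarial MDPs without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents, each following one trajectory of length $T$ in its own copy of an unknown Markov decision process (MDP) with $S$ states and $A$ actions. An oblivious adversary chooses a common sequence of losses, and each agent sees only the losses that it pays. A single agent can be forced to suffer regret $\tilde\Omega(T^{2/3})$, even with known deterministic transitions. We show that a second agent removes this barrier. For any $M\ge2$, our algorithm TWIN gives every agent regret $\tilde O(S^{10}A^3\sqrt{\Lambda T})$ against the best stationary policy, where $\Lambda$ is the time needed to catch up with a policy. It assumes no mixing, and its number of communication rounds grows as $\sqrt T$. A variant without knowledge of $\Lambda$ attains the rate $\tilde O(\sqrt T)$ in every communicating MDP. Finally, we prove that the factor $\sqrt{\Lambda T}$ is necessary for any number of agents, and that the diameter cannot replace $\Lambda$.

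## 1. Introduction

Many control systems run as several copies under the same external conditions. Batteries on one grid face the same electricity prices, and replicas of a service face the same demand. These conditions need not follow a statistical model. The copies also cannot be reset, so a change of policy takes time to have its effect.

For one copy, this is online learning in an adversarial MDP. With bandit feedback and no mixing assumption, Dekel et al. [9] proved a regret lower bound of $\tilde\Omega(T^{2/3})$. A lone agent cannot tell a bad policy from a bad period of time unless it changes policy often, and changes are costly. We ask whether a fixed number of cooperating agents can restore the rate $\sqrt T$ in general communicating MDPs.

Pooling the data in the standard analysis does not suffice. If policies are held for blocks of $L$ steps, that analysis gives regret of order $\sqrt{LT/M}+T/L$, which is still $T^{2/3}$. The extra agents are not free probes either, since each must have low regret. Moreover, two agents using the same policy may spend a whole block in different parts of the state space, and the probabilities of these outcomes are unknown.

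We prove that two agents are enough, even when the transitions are stochastic and unknown. The proof has three ingredients.

1. A randomized restart, triggered by one observed loss, lowers an agent's expected loss in proportion to the variance of its loss over a block. This gain pays for the noise in comparing two agents and for the first-order effect of a wrong transition model.
2. Over time, the state distributions of all $S$-state Markov chains lie near one space of dimension $\mathrm{poly}(S,\log T)$, however slowly the chains mix. Competing with all stationary policies therefore becomes a low-dimensional linear problem.
3. The plausible models are updated only when a pooled visit count doubles, which keeps the remaining model error small.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents TWIN, which is analyzed in Section 5. Section 6 gives lower bounds and Section 7 concludes.

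## 2. Related Works

Adversarial MDPs without resets were introduced by Even-Dar et al. [11], who obtained $\sqrt T$ regret with known transitions, full information and uniform mixing. Neu et al. [22] obtained this rate under bandit feedback when stationary probabilities are also bounded below.

Without mixing, Dekel and Hazan [8] obtained $\tilde O(T^{2/3})$ bandit regret for deterministic transitions, which is optimal for one agent [9]. Chandrasekaran and Tewari [4] obtained $\sqrt T$ regret with full information in known communicating MDPs that have a state with a "do nothing" action. They introduced a procedure for catching up with the distribution of a policy, and our Definition 1 abstracts it. For the same MDPs under bandit feedback, Dai et al. [7] gave an inefficient $T^{2/3}$ algorithm and an oracle-efficient $T^{5/6}$ algorithm. We know of no published bound below $T^{2/3}$ for general communicating MDPs with bandit feedback, for any fixed number of agents.

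With resets, one agent already achieves $\sqrt T$ regret under unknown transitions [15], and cooperation improves the other factors [18]. Parallel copies without resets were studied by Agarwal et al. [3] for fixed reward distributions. We use their model of parallel copies. Like them, we base epochs on pooled visit counts, following the doubling rule of UCRL2 [13]. For bandits with switching costs, Shi et al. [23] obtain $\sqrt T$ regret when the learner also sees the loss of a second arm without paying that loss.

Several of our tools have precedents. Resampling with probability proportional to the loss comes from the shrinking dartboard [12]. Kanade et al. [16] used gains inside blocks to pay for slow updates between blocks, under full information. Our estimator combines two-point feedback [2] with barrier-based exploration [1]. Cancelling a bias measured in the local norm of a barrier appears in [5, 19].

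## 3. System Model

The MDP has states $[S]$, actions $[A]$, a start state $s_1$ and an unknown transition kernel $P$. Before play, an adversary fixes losses $\ell_1,\dots,\ell_T:[S]\times[A]\to[0,1]$.

All $M$ agents start at $s_1$. At step $t$, agent $i$ is in state $s_{i,t}$ and plays $a_{i,t}$. It pays and observes $\ell_t(s_{i,t},a_{i,t})$, and moves according to $P(\cdot|s_{i,t},a_{i,t})$, independently of the other agents. In a communication round, the agents send messages to a server and receive a reply.

For a stationary, possibly randomized policy $\pi$ and a kernel $Q$, let $\mu_t^{\pi,Q}(s,a)$ be the probability of $(s,a)$ at step $t$ when $\pi$ is run in $Q$ from $s_1$. The regret of agent $i$ is
$$R_i=\mathbb E\sum_{t=1}^T\ell_t(s_{i,t},a_{i,t})-\min_\pi\sum_{t=1}^T\langle\mu_t^{\pi,P},\ell_t\rangle .$$

The diameter $D$ is the maximum, over pairs of states, of the least expected time to travel from one to the other. The MDP is communicating if $D<\infty$. When losses change with time, the moment of arrival also matters, so we use the following notion.

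**Definition 1 (Recoverability).** A kernel is *$\Lambda$-recoverable* if the following holds for all states $s,s'$ and all stationary $\pi$. Some $\Lambda$-step policy started at $s$, possibly randomized and history dependent, ends in a state whose law is within total variation $1/2$ of the law after $\Lambda$ steps of $\pi$ from $s'$.

The property persists when $\Lambda$ increases, since one can follow $\pi$ during the extra steps. It holds under uniform mixing, by following $\pi$ throughout.

It also holds with $\Lambda=O(D^2)$ for the MDPs of [4, 7]. There, an agent reaches the waiting state within $2D$ steps with probability at least $1/2$. From that state it hits any target at some fixed time at most $2D$ with probability at least $1/(4D)$. Lemma 1(b) below then applies.

We write $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The notation $\tilde O$ hides powers of $\log(MSAT)$. We assume $T\ge\max\{S,8\}$, since our upper bounds are trivial otherwise.

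## 4. TWIN Algorithm

Let $c=\Lambda\lceil2\log_2T\rceil$ and fix an integer $L\ge c$. Lemma 1 below provides a $c$-step policy $\mathrm{Recover}(\pi,Q)$ that catches up with $\pi$ when the kernel is $Q$.

Lemma 2 partitions $[T]$ into intervals called *windows*. On each window it approximates every $\mu^{\pi,Q}$ by a vector $\varphi(\pi,Q)$ in a common space of dimension at most $d=O(S^4A\log T)$.

Each window is cut into *blocks* of $c+L$ steps. The fewer than $c+L$ leftover steps are played arbitrarily, and their data are discarded. The last $L$ steps of a block are its *main steps*. Before each block, the server broadcasts a distribution $\rho$ over triples $(v,\pi,Q)$, where the vector $v$ is called a *tag*.

> **Algorithm 1: one block at agent $i$**
>
> 1. Independently draw $(v_i,\pi,Q)\sim\rho$, a fair bit $J_i$, and $U$ uniform on $[L]$.
> 2. Run $\mathrm{Recover}(\pi,Q)$ for $c$ steps, then follow $\pi$.
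> 3. If $J_i=0$, then after main step $U$, *restart* with probability $w_U$ times the loss of that step, where $w_u=(L+u)/(2L)$. To restart, draw a fresh $(v',\pi',Q')\sim\rho$, run $\mathrm{Recover}(\pi',Q')$, and then follow $\pi'$. Stop when the block ends.
> 4. Report $v_i$, $J_i$, the total loss $Y_i$ of the main steps, and the transition counts.

The server groups the blocks of each window into *epochs*. Let $N_k(s,a)$ count the visits of all agents in the blocks before epoch $k$. Let $N_k^+=\max\{1,N_k\}$, and let $\hat P_k$ be the empirical kernel, with arbitrary rows for unvisited pairs. With $\iota=S\log(MT+1)+\log(MSAT^2)$, the plausible kernels are
$$\mathcal P_k=\Big\{Q\ \ \Lambda\text{-recoverable}:\ H^2\big(\hat P_k(\cdot|s,a),Q(\cdot|s,a)\big)\le \frac{\iota}{N_k^+(s,a)}\ \ \forall s,a\Big\}.$$

Let $\mathcal K_k$ be the closed convex hull of all $\varphi(\pi,Q)$ with $\pi$ stationary and $Q\in\mathcal P_k$. It is compact and has dimension $d_k\le d$. Interiors and derivatives are taken within its affine hull. Let $F$ be a $d$-self-concordant barrier for $\mathcal K_k$, which exists by [20]. Write $\|y\|_z^2=y^\top\nabla^2F(z)y$, with dual norm $\|\cdot\|_z^*$. Set
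$$\kappa=(200d)^2,\qquad \eta=\frac1{500\,d^{3/2}\kappa L}.$$

> **Algorithm 2: one block of epoch $k$ at the server**
>
> 1. Let $z$ minimize $F(x)+\eta\sum_g\langle g,x\rangle$, where the sum is over the vectors $g$ from earlier blocks of this epoch.
> 2. Take a basis $e_1,\dots,e_{d_k}$ that is orthonormal for $\|\cdot\|_z$. Write each point $z\pm e_j/2$ as a finite convex combination of vectors $\varphi(\pi,Q)$ with $Q\in\mathcal P_k$.
> 3. Broadcast the following $\rho$. Choose $j$ and the sign uniformly, draw $(\pi,Q)$ with the corresponding weights, and set $v=\pm\nabla^2F(z)e_j$.
> 4. After the reports, compute $\Delta=Y_1-Y_2$ and
> $$\hat h_i=\min\Big\{1,\sum_{t\in\text{block}}\frac{4\iota}{N_k^+(s_{i,t},a_{i,t})}\Big\},\qquad \beta=4d\Big(\frac1T+\frac{\Delta^2}{\kappa L}+28\kappa L\hat h_1\Big),$$
> $$\hat g=4d_kJ_1\Delta\, v_1,\qquad g=\hat g+\beta\nabla F(z).$$
> 5. End the epoch if the window has no more blocks, or if the agents together have visited some $(s,a)$ at least $N_k^+(s,a)$ times during the epoch.

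Step 2 is possible because the points $z\pm e_j/2$ are interior (Lemma 6), so they belong to the convex hull itself. If $d_k=0$, the server uses any plausible pair, with $v=0$ and $g=0$. If $\mathcal P_k$ is empty, the agents act arbitrarily during the epoch.

The vector $\hat g$ estimates the losses of the block. The second agent supplies the baseline $Y_2$, which removes fluctuations common to all policies. The term $\beta\nabla F(z)$ offsets the bias caused by planning with a wrong kernel.

## 5. Results for TWIN

**Theorem 1.** Let $M\ge2$ and let $P$ be $\Lambda$-recoverable. For any $L\ge c$, TWIN uses at most $1+T/L$ communication rounds. For every loss sequence and every agent $i$,
$$R_i\le\tilde O\big(\Lambda T/L+S^{19}A^{11/2}L\big).$$
A suitable choice of $L$ gives $R_i\le\tilde O(S^{10}A^3\sqrt{\Lambda T})$.

The next theorem covers periodic MDPs as well, and needs no knowledge of $\Lambda$. It is proved in Appendix D.

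**Theorem 2.** For $M\ge2$, there is an algorithm, given only $S,A,M,T$, with the following guarantee. For every communicating $P$ there is $T_0(P)$ such that $R_i\le\tilde O(S^{10}A^3\sqrt T)$ for all $T\ge T_0(P)$, all loss sequences and all agents.

The first two lemmas supply the objects used by the algorithm.

**Lemma 1.** (a) Let $Q$ be $\Lambda$-recoverable and $\pi$ stationary. From any state at any step $t$, there is a $c$-step policy $\mathrm{Recover}(\pi,Q)$ whose final state under $Q$ is within total variation $T^{-2}$ of the state marginal of $\mu_{t+c}^{\pi,Q}$.

(b) Suppose every state can be reached from every state in exactly $n$ steps with probability at least $p$. Then the kernel is $n\lceil1/p\rceil$-recoverable.

*Proof.* (a) Draw a shadow state $y$ from the state marginal of $\mu_t^{\pi,Q}$, and proceed in stages of $\Lambda$ steps. If the current state $s$ equals $y$, follow $\pi$ and let the shadow move with the agent. Otherwise, run the policy of Definition 1 for $(s,y)$. Then draw the new shadow, given the agent's final state, from a maximal coupling with the $\Lambda$-step law of $\pi$ from $y$.

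In both cases the shadow moves as $\pi$ does. A mismatch survives each stage with probability at most $1/2$, and there are $\lceil2\log_2T\rceil$ stages. On histories that are impossible under $Q$, the policy acts arbitrarily.

(b) Start the shadow at $s'$ and use stages of $n$ steps. Until the agent meets the shadow, sample the shadow's position at the end of the stage and aim for it. Afterwards follow $\pi$. The final mismatch probability is at most $(1-p)^{\lceil1/p\rceil}\le1/2$. ∎

**Lemma 2.** There are a partition of $[T]$ into $O(S\log T)$ intervals and a number $d=O(S^4A\log T)$ with the following property. For each interval $I$, one subspace of $\mathbb R^{I\times[S]\times[A]}$ of dimension at most $d$ contains, for every stationary $\pi$ and every kernel $Q$, a vector $\varphi(\pi,Q)$ with
$$\big\|\varphi(\pi,Q)-(\mu_t^{\pi,Q})_{t\in I}\big\|_1\le1/T .$$

The proof is in Appendix A.

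For the next two lemmas, fix a block and condition on everything before it. An agent's *record* consists of its random draws and its trajectory in the block. We write $\mathbb E$ for expectation under the real law of the record. We write $\mathbb E^\circ$ for the *ideal* law, in which each transition is drawn from the kernel of the triple that the agent currently holds.

Let $\theta$ be the vector that equals $\ell_t$ on the main steps and zero on the rest of the window. Define
$$\bar Y=\mathbb E_\rho\langle\theta,\mu^{\pi,Q}\rangle,\qquad X_i=Y_i-\bar Y .$$
A *reference run* is a triple $(v,\pi,Q)\sim\rho$ together with a trajectory of $\pi$ in $Q$, started from $s_1$ at step 1. Let $\xi_u$ be its loss at main step $u$ minus the unconditional mean of that loss. Put
$$Z_u=\sum_{u'=u+1}^L\xi_{u'},\qquad V=\mathbb EZ_0^2+\frac1L\sum_{u=1}^L\mathbb EZ_u^2 .$$
The number $V$ is the same for all agents.

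**Lemma 3.** For each agent, with its index omitted,
$$\mathbb E^\circ X\le-\frac V{8L}+2c,\qquad \mathbb E^\circ X^2\le12V+18c^2 .$$
For any function $\psi$ of the tag with $|\psi|\le1$,
$$\Big|\mathbb E^\circ[J\psi(v)Y]-\tfrac12\mathbb E_\rho\big[\psi(v)\langle\theta,\mu^{\pi,Q}\rangle\big]\Big|\le\frac1{2T}.$$

**Lemma 4.** Suppose $P\in\mathcal P_k$. Let $f$ be a function of agent $i$'s record with $|f|\le L$, and let $\lambda\ge1$. Then
$$|\mathbb Ef-\mathbb E^\circ f|\le\frac{\mathbb Ef^2}{\lambda L}+28\lambda L\,\mathbb E\hat h_i,\qquad \mathbb Ef^2\le2\mathbb E^\circ f^2+28L^2\,\mathbb E\hat h_i .$$

These are proved in Appendices B and C. The next lemma is the usual count-doubling argument [3, 13].

**Lemma 5.** With probability at least $1-1/T$, we have $P\in\mathcal P_k$ for all $k$. The number of epochs is always at most some $K=O(SA\log(MT))$. For each agent, $\sum_{\text{blocks}}\hat h_i\le K+4\iota SA\log_2(MT)$.

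*Proof.* For $n$ samples from a law $p$ on $S$ points, $\Pr(\mathrm{KL}(\hat p\|p)>\iota/n)\le(n+1)^Se^{-\iota}$ [6, Theorem 11.2.1]. Use $H^2\le\mathrm{KL}$ and a union bound over $(s,a)$ and $n\le MT$. Unvisited pairs satisfy their constraint because $H^2\le2\le\iota$.

When a pair ends an epoch, its count becomes positive or at least doubles. This happens at most $1+\log_2(MT)$ times per pair. The windows end $O(S\log T)$ further epochs.

The last blocks of the epochs contribute at most $K$ to the sum. Let $\nu_k$ count the visits to $(s,a)$ in the other blocks of epoch $k$, so that $\nu_k<N_k^+$. If $N_k=0$ then $\nu_k=0$. Otherwise $\nu_k/N_k\le\log_2(1+\nu_k/N_k)\le\log_2(N_{k+1}/N_k)$, and these terms telescope. ∎

**Lemma 6.** Let $F$ be a $d$-self-concordant barrier for a compact convex set $\mathcal K$, and let $z,x$ be interior points.

(a) Every $y$ with $\|y-z\|_z<1$ is interior, and $\|\nabla F(z)\|_z^*\le\sqrt d$. For $y\in\mathcal K$, we have $F((1-1/T)y+z/T)-F(z)\le d\log T$.

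(b) Suppose $z_b$ minimizes $F+\eta\sum_{b'<b}\langle g_{b'},\cdot\rangle$ and $\eta\|g_b\|^*_{z_b}\le1/4$ for all $b$. Then
$$\sum_b\langle g_b,z_b-x\rangle\le\frac{F(x)-F(z_1)}\eta+2\eta\sum_b(\|g_b\|_{z_b}^*)^2 .$$

(c) $\|x-z\|_z\le4d+\langle\nabla F(z),z-x\rangle$.

*Proof.* Part (a) is standard [21], and (b) is from [1]. For (c), let $y=(x+z)/2$ and $r=\|y-z\|_z$. Two further standard inequalities [21] are
$$\langle\nabla F(y),x-y\rangle\le d,\qquad \langle\nabla F(y)-\nabla F(z),y-z\rangle\ge\frac{r^2}{1+r}\ge r-1 .$$
Since $x-y=y-z$, they give $r\le d+1+\langle\nabla F(z),z-y\rangle$. Multiply by two. ∎

**Proof of Theorem 1.** One round before the first block and one after each block give the communication bound.

Fix an agent $i$ and a best policy $\pi^*$, and write $\mu^*=\mu^{\pi^*,P}$. Call epoch $k$ *good* if $P\in\mathcal P_k$. This event is determined when the epoch starts. In a good epoch with first iterate $z_1$, set
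$$x=(1-1/T)\,\varphi(\pi^*,P)+z_1/T .$$
We account for the regret in four parts. In the first three, expectations are conditional on the history before a block of a good epoch.

**1. Regret from executing the plan.** Lemmas 3 and 4 give, for every agent $j$,
$$\mathbb EX_j^2\le24V+36c^2+28L^2\,\mathbb E\hat h_j. \tag{1}$$
Apply Lemma 4 with $f=X_i$ and $\lambda=384$. Using Lemma 3, (1) and $c\le L$, we get
$$\mathbb EX_i\le-\frac V{16L}+O(c+L\,\mathbb E\hat h_i).$$
Since $\mathbb E_\rho\varphi=z$, Lemma 2 gives $\bar Y\le\langle\theta,z\rangle+1/T$. It also gives $\langle\theta,x\rangle\le\langle\theta,\mu^*\rangle+(L+1)/T$. The first $c$ steps cost at most $c$, and losses are nonnegative. Hence the conditional regret $r_i$ in the block satisfies
$$r_i\le\langle\theta,z-x\rangle-\frac V{16L}+O(c+L\,\mathbb E\hat h_i). \tag{2}$$

**2. Regret from the bias of the estimate.** Let $y$ be a direction of $\mathcal K_k$ with $\|y\|_z\le1$. Tags have dual norm one, so $|\langle v,y\rangle|\le1$. Put
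$$f=J_1\langle v_1,y\rangle(Y_1-\mathbb EY_1).$$
The two agents' records are independent, and $J_1v_1$ has mean zero under both the real and the ideal law. Therefore
$$\mathbb E\langle\hat g,y\rangle=4d_k\mathbb Ef,\qquad \mathbb E^\circ f=\mathbb E^\circ[J_1\langle v_1,y\rangle Y_1],\qquad \mathbb Ef^2\le\mathrm{Var}\,Y_1\le\mathbb E\Delta^2 .$$
By the construction of $\rho$,
$$\mathbb E_\rho[\langle v,y\rangle\langle\theta,\varphi\rangle]=\frac1{2d_k}\sum_j\big(e_j^\top\nabla^2F(z)y\big)\langle\theta,e_j\rangle=\frac{\langle\theta,y\rangle}{2d_k}.$$
Lemmas 2 and 3 now show that $\mathbb E^\circ f$ is within $1/T$ of $\langle\theta,y\rangle/(4d_k)$. Lemma 4 with $\lambda=\kappa$ then gives $|\mathbb E\langle\hat g,y\rangle-\langle\theta,y\rangle|\le\mathbb E\beta$. By scaling and Lemma 6(c),
$$\langle\theta,z-x\rangle\le\mathbb E\langle\hat g,z-x\rangle+\|x-z\|_z\,\mathbb E\beta\le\mathbb E\langle g,z-x\rangle+4d\,\mathbb E\beta. \tag{3}$$
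If $d_k=0$, then $z=x$ and (3) is trivial.

**3. Regret from choosing the plan.** We have $\|\hat g\|_z^*\le4d|\Delta|\le4dL$ and $\beta\le120d\kappa L$. Lemma 6(a) gives $\eta\|g\|_z^*\le124/500<1/4$, and
$$2\eta(\|g\|_z^*)^2\le64\eta d^2\Delta^2+4\eta d\beta^2\le\beta+\sqrt d\,\beta\le2d\beta .$$
By Lemma 6(a,b), on every sample path,
$$\sum_{\text{blocks of the epoch}}\big(\langle g,z-x\rangle-2d\beta\big)\le\frac{d\log T}\eta=O(d^{9/2}L\log T). \tag{4}$$

Inequalities (3) and (4) leave a cost of $6d\,\mathbb E\beta$ per block. Since $\Delta=X_1-X_2$, inequality (1) gives
$$\mathbb E\Delta^2\le96V+144c^2+56L^2\,\mathbb E[\hat h_1+\hat h_2].$$
The coefficient of $V$ in the resulting bound on $6d\,\mathbb E\beta$ is $24\cdot96\,d^2/(\kappa L)<1/(16L)$. The negative term in (2) therefore cancels it, and
$$r_i\le\mathbb E\big[\langle g,z-x\rangle-2d\beta\big]+O\big(c+d^2/T+d^4L\,\mathbb E[\hat h_1+\hat h_2+\hat h_i]\big). \tag{5}$$

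**4. Regret from learning the kernel and from the remaining steps.** Sum (5) over the blocks of good epochs and take expectations. Apply (4) and Lemma 5. The other epochs cost at most $T\cdot(1/T)=1$ in expectation, and the leftover steps cost $O(SL\log T)$. Thus
$$R_i=O\Big(\frac{cT}L+Kd^{9/2}L\log T+d^4L\big(K+\iota SA\log(MT)\big)\Big)=\tilde O\Big(\frac{\Lambda T}L+\Gamma L\Big),$$
where $\Gamma=S^{19}A^{11/2}$.

Choose $L=\max\{c,\lceil\sqrt{cT/\Gamma}\rceil\}$. If $T>c\Gamma$, the bound is $\tilde O(\sqrt{c\Gamma T})$. Otherwise $R_i\le T\le\sqrt{c\Gamma T}$. Finally, $\sqrt\Gamma\le S^{10}A^3$. ∎

## 6. Lower Bounds: One Agent and Many Agents

The second agent is necessary. Take two states and two actions, where action $a$ leads to state $a$. This kernel is $1$-recoverable. With losses $\ell_t(s,a)=(f_t(a)+\mathbf 1\{s\ne a\})/2$, it encodes a bandit with losses $f_t$ and unit switching costs. Every algorithm for that problem has regret $\tilde\Omega(T^{2/3})$ on some sequence [9, Theorem 1]. The same bound applies to each of several agents that never communicate.

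More agents cannot improve the dependence on $\Lambda$ and $T$, and a bound in terms of the diameter alone is impossible.

**Theorem 3.** The following hold for every $M$, even with a known kernel, full information about the losses and unlimited communication.

(a) For $\Lambda\ge3$ and $T\ge256\Lambda$, there is a communicating $\Lambda$-recoverable MDP with $S=3$ and $A=2$ in which every algorithm has $\frac1M\sum_iR_i\ge\sqrt{\Lambda T}/28$ on some loss sequence.

(b) For $T$ divisible by 10, there is an MDP with $S=A=2$ and $D=1$ in which every algorithm has $\frac1M\sum_iR_i\ge T/100$ on some loss sequence.

The proof is in Appendix E. Part (b) also shows that $T_0(P)$ in Theorem 2 cannot be bounded using only $S$, $A$ and $D$.

## 7. Conclusion

With bandit feedback and no resets, the optimal regret exponent for recoverable adversarial MDPs is at least $2/3$ for one agent and exactly $1/2$ for two or more. The upper bound holds for each agent and with unknown transitions. Its dependence on $\Lambda$ and $T$ is optimal up to logarithms.

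The polynomial in $S$ and $A$ is large, and we have not shown that the server can be implemented in polynomial time. The best dependence on $S$ and $A$, an efficient algorithm, and the least number of communication rounds remain open.

## References

[1] J. Abernethy, E. Hazan, A. Rakhlin. Interior-point methods for full-information and bandit online learning. *IEEE Trans. Inf. Theory*, 2012.

[2] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

[3] M. Agarwal, B. Ganguly, V. Aggarwal. Communication efficient parallel reinforcement learning. arXiv:2102.10740.

[4] G. Chandrasekaran, A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024.

[5] A. Cohen, H. Kaplan, T. Koren, Y. Mansour. Online Markov decision processes with aggregate bandit feedback. *COLT*, 2021.

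[6] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., 2006.

[7] Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. *NeurIPS*, 2022.

[8] O. Dekel, E. Hazan. Better rates for any adversarial deterministic MDP. *ICML*, 2013.

[9] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[10] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.

[11] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.

[12] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[13] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

[14] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

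[15] C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.

[16] V. Kanade, Z. Liu, B. Radunović. Distributed non-stochastic experts. *NIPS*, 2012.

[17] R. Kellogg, A. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra Appl.*, 1978.

[18] T. Lancewicki, A. Rosenberg, Y. Mansour. Cooperative online learning in stochastic and adversarial MDPs. *ICML*, 2022.

[19] C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.

[20] Y. T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. *Math. Oper. Res.*, 2021.

[21] Y. Nesterov. *Lectures on Convex Optimization*, 2nd ed., Chapter 5, 2018.

[22] G. Neu, A. György, C. Szepesvári, A. Antos. Online Markov decision processes under bandit feedback. *IEEE Trans. Autom. Control*, 2014.

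[23] M. Shi, X. Lin, L. Jiao. Power-of-2-arms for bandit learning with switching costs. *MobiHoc*, 2022.

## Appendix A. Proof of the Low-Dimensional Approximation (Lemma 2)

We use the Dmitriev–Dynkin inequality [10, 17]. For $n\ge3$, every eigenvalue $\lambda$ of an $n\times n$ stochastic matrix satisfies
$$\mathrm{Re}\,\lambda+|\mathrm{Im}\,\lambda|\tan(\pi/n)\le1. \tag{6}$$
It also applies to smaller matrices, by adding absorbing states.

Let $n=\max\{S,3\}$ and $m=25+\lceil(S+3)\log_2(2T)\rceil$. Index time by $\tau=t-1$. The first window is $0\le\tau<m$. Each later window starts at the first uncovered integer $\tau_0$ and contains the integers in $[\tau_0,(1+\frac1{4n})\tau_0]$. All windows are truncated at $T-1$, and there are $O(S\log T)$ of them.

On a window, let $W$ be the real span of the functions
$$\tau^j\,\mathbf 1\{\tau\equiv r \pmod k\},\qquad 0\le j<m,\quad 0\le r<k\le2n .$$
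Its dimension is at most $mn(2n+1)=O(S^3\log T)$.

We claim that for any $S\times S$ stochastic matrix $G$, each entry of $G^\tau$, as a function of $\tau$, is within $T^{-3}$ of $W$ in the supremum norm. On the first window this follows from polynomial interpolation. Consider a later window.

**Eigenvalues.** Let $\lambda=e^{-a+\mathrm i\vartheta}$ be a nonzero eigenvalue of $G$, so $a\ge0$. By Dirichlet's approximation theorem, some $1\le k\le2n$ has $\alpha:=\mathrm{dist}(k\vartheta,2\pi\mathbb Z)\le\pi/n$. Applying (6) to the eigenvalue $\lambda^k$ of $G^k$ gives
$$ka\ge\log\frac{\cos(\pi/n-\alpha)}{\cos(\pi/n)} .$$
The right side is concave in $\alpha\in[0,\pi/n]$. It vanishes at $0$ and is at least $\pi^2/(2n^2)$ at $\pi/n$. Hence $ka\ge\alpha/n$, and we can write
$$\lambda=\zeta e^{-(a+\mathrm ib)},\qquad \zeta^k=1,\qquad |b|=\alpha/k\le na .$$

**Geometric sequences.** Let $w$ be within $1/T$ of an eigenvalue $\lambda$. If $|\lambda|<1/4$, then $|w^\tau|\le2^{-m}$ on the window.

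Otherwise $w=\lambda e^\gamma$ with $|\gamma|\le8/T$. Then $w^\tau=\zeta^\tau q(\tau)$, where $q(\tau)=e^{-(a+\mathrm ib)\tau+\gamma\tau}$. On the complex disc $|\tau-\tau_0|\le\tau_0/(2n)$,
$$\mathrm{Re}\big((a+\mathrm ib)\tau\big)\ge\frac{a\tau_0}2-na\cdot\frac{\tau_0}{2n}=0,\qquad |\gamma\tau|\le16 .$$
So $|q|\le e^{16}<2^{24}$ on the disc. The window lies in the concentric disc of half the radius. By Cauchy's estimates, the Taylor polynomial of $q$ of degree $m-1$ has error at most $2^{25-m}$ there.

In both cases, $w^\tau$ is within $2^{25-m}$ of the complex span of $W$.

**Matrix powers.** Let $\lambda_1,\dots,\lambda_S$ be the eigenvalues of $G$, with multiplicity. Let $\mathcal C$ be the boundary of the union of the discs of radius $1/T$ around them. Its length is at most $2\pi S/T$, and
$$G^\tau=\frac1{2\pi\mathrm i}\oint_{\mathcal C}w^\tau(w-G)^{-1}\,dw,\qquad (w-G)^{-1}=\sum_{j=1}^S\frac{\prod_{l<j}(G-\lambda_l)}{\prod_{l\le j}(w-\lambda_l)} .$$
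To verify the second identity, multiply by $w-G$. The sum telescopes, and its last term vanishes by the Cayley–Hamilton theorem.

On $\mathcal C$ we have $|w-\lambda_l|\ge1/T$ for all $l$, and $\|G-\lambda_l\|_\infty\le2$. Thus the entries of $(w-G)^{-1}$ have modulus at most $(2T)^S$. Distance to a subspace is a seminorm, so each entry of $G^\tau$ is within
$$(S/T)(2T)^S2^{25-m}\le T^{-3}$$
of the complex span of $W$. Taking real parts proves the claim.

Finally, $\mu_t^{\pi,Q}(s,a)=\pi(a|s)\,G^{t-1}(s_1,s)$, where $G$ is the chain induced by $\pi$ and $Q$. Replace each sequence $G^{t-1}(s_1,s)$ by its approximation. This gives $\varphi(\pi,Q)\in W^{SA}$ with $\ell_1$ error at most $ST\cdot T^{-3}\le1/T$. Take $d=SAmn(2n+1)$. ∎

## Appendix B. Proof of the Gain from Restarting (Lemma 3)

Take two independent reference runs, with suffix sums $Z_u$ and $Z'_u$. Draw $J$, $U$ and a uniform variable $\chi\in[0,1]$ independently of them. The agent uses the triples of these runs as its first and second draws, and it uses $\chi$ for the restart decision.

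Under the ideal law, Lemma 1(a) lets us couple the agent's state at the end of each recovery with the state of the corresponding run. Each coupling fails with probability at most $T^{-2}$, given the earlier history and the triple. After a success, the agent and the run make the same moves until the agent restarts or the block ends.

Let $B$ indicate that $J=0$ and that $\chi$ is below $w_U$ times the first run's loss at main step $U$. Define
$$\tilde X=Z_0+B(Z'_U-Z_U).$$
This is the centered loss of a path that jumps instantly to the second run when $B=1$. Hence $|\tilde X|\le L$. If no coupling fails, then $|X-\tilde X|\le c$, because the two losses differ only during the second recovery. Therefore
$$\mathbb E|X-\tilde X|\le c+4/T,\qquad \mathbb E(X-\tilde X)^2\le c^2+8. \tag{7}$$

All $Z_u$ and $Z'_u$ have mean zero, and the second run is independent of $(B,U)$. Also, the first run's loss at main step $u$ differs from $\xi_u$ by a constant. So
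$$\mathbb E\tilde X=-\mathbb E[BZ_U]=-\frac1{2L}\sum_{u=1}^Lw_u\,\mathbb E[\xi_uZ_u].$$
We have $2\xi_uZ_u=Z_{u-1}^2-Z_u^2-\xi_u^2$ and $Z_L=0$. Since $w_1\ge1/2$ and $w_{u+1}-w_u=1/(2L)$, summation by parts gives
$$\sum_{u=1}^Lw_u\,\mathbb E[Z_{u-1}^2-Z_u^2]=w_1\mathbb EZ_0^2+\frac1{2L}\sum_{u=1}^{L}\mathbb EZ_u^2\ge\frac V2 .$$
As $w_u\xi_u^2\le1$, we obtain $\mathbb E\tilde X\le-V/(8L)+1/4$. Moreover,
$$\mathbb E\tilde X^2\le3\,\mathbb E\big[Z_0^2+(Z'_U)^2+Z_U^2\big]\le6V .$$
Together with (7), $T\ge8$ and $c\ge1$, these give the first two claims.

When $J=1$ there is no restart, and $Y$ equals the first run's loss on the main steps except with probability $T^{-2}$. Given the triple, that loss has mean $\langle\theta,\mu^{\pi,Q}\rangle$. The error in the third claim is thus at most $\frac12LT^{-2}\le1/(2T)$. ∎

## Appendix C. Proof of the Change of Measure (Lemma 4)

Let $p$ and $q$ be the real and ideal laws of the record. Put $\delta=|\sqrt p-\sqrt q|$ and $h=\sum\delta^2$. Pointwise, $|p-q|\le2\delta\sqrt p+\delta^2$ and $p\le2q+2\delta^2$. Hence
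$$|\mathbb Ef-\mathbb E^\circ f|\le2\sqrt{h\,\mathbb Ef^2}+Lh\le\frac{\mathbb Ef^2}{\lambda L}+2\lambda Lh,\qquad \mathbb Ef^2\le2\mathbb E^\circ f^2+2L^2h .$$
It remains to show that $h\le14\,\mathbb E\hat h_i$. This is a truncated form of the subadditivity of the squared Hellinger distance [14], and we prove it directly.

Number the transitions of the block $1,\dots,n$. Let $h_t$ be the squared Hellinger distance between the real and ideal laws of transition $t$, given the record before it. Both kernels belong to $\mathcal P_k$, so $h_t\le4\iota/N_k^+(s,a)$ at the current pair. Thus
$$\epsilon:=\mathbb E\min\Big\{1,\sum_th_t\Big\}\le\mathbb E\hat h_i .$$

Let $\Phi_t$ be the square root of the ideal-to-real likelihood ratio of the first $t$ transitions. The agent's own draws have the same conditional laws in both cases, so $h/2=1-\mathbb E\Phi_n$. Given the record before transition $t$, the mean of $\Phi_t$ is $\Phi_{t-1}(1-h_t/2)$, and its second moment is at most $\Phi_{t-1}^2$.

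Let $\sigma$ be the first $t\in\{0,\dots,n-1\}$ with $\Phi_t>2$ or $h_1+\dots+h_{t+1}>1$. Set $\sigma=n$ if there is none. The condition at $t$ is determined before transition $t+1$, so
$$1-\mathbb E\Phi_\sigma=\mathbb E\sum_{t\le\sigma}\Phi_{t-1}h_t/2\le\epsilon,\qquad \mathbb E(\Phi_\sigma-1)^2\le2-2\mathbb E\Phi_\sigma\le2\epsilon .$$
On $\{\sigma<n\}$ there are two cases. If $\Phi_\sigma>2$, then $\Phi_\sigma\le2(\Phi_\sigma-1)^2$. Otherwise $\Phi_\sigma\le2$ and $\sum_th_t>1$, and the latter event has probability at most $\epsilon$. Therefore
$$h/2\le1-\mathbb E\Phi_\sigma+\mathbb E[\Phi_\sigma\mathbf 1\{\sigma<n\}]\le\epsilon+4\epsilon+2\epsilon .\qquad∎$$

## Appendix D. Proof of the Bound for All Communicating MDPs (Theorem 2)

The agents first act uniformly at random for $\lceil\sqrt T\rceil$ steps. This policy induces an irreducible chain. Hence the probability that some possible transition $(s,a,s')$ is never observed decays exponentially in $\sqrt T$, and it is below $1/T$ for large $T$. Outside this event, the server knows the support of $P$ and the cyclic classes of the chain.

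The agents then run TWIN on the remaining steps, with $\Lambda=\lceil\log T\rceil$ and two changes:

- $\mathcal P_k$ contains only kernels with the observed support.
- Definition 1 is required only for states $s,s'$ in the same cyclic class.

All these kernels move through the classes in the same order, whatever the actions. Thus an agent and its shadow are always in the same class, under both the real and the ideal law. Lemma 1(a) therefore holds wherever it is used. The rest of the analysis needs only that $P$ satisfies the modified definition.

By irreducibility, there are $n$ and $p>0$, depending on $P$, with the following property. From any state, the uniform policy reaches each state of the class $n$ steps ahead, in exactly $n$ steps, with probability at least $p$. The proof of Lemma 1(b) then gives the modified definition for every $\Lambda\ge n\lceil1/p\rceil$. This includes $\lceil\log T\rceil$ for large $T$.

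The bound of Theorem 1 now applies. The initial phase and its failure event add $O(\sqrt T)$. ∎

## Appendix E. Proof of the Lower Bounds (Theorem 3)

In each part we draw the losses at random and bound every agent's expected regret. Averaging then gives a fixed loss sequence.

**(a)** Let $n=\Lambda-2$. The states are $0,+1,-1$, the actions are $\pm1$, and the start state is $0$. In state $x\ne0$, action $x$ stays and action $-x$ moves to $0$. In state $0$, action $x$ moves to $x$ with probability $1/n$ and otherwise stays.

Any target can be occupied after exactly $\Lambda$ steps with probability at least $1-1/e$. For target $x\ne0$, always play $x$. For target $0$, play $+1$ for $n+1$ steps and then $-1$. Drawing the target from the law in Definition 1 shows that the kernel is $\Lambda$-recoverable.

Split time into periods of $n$ steps, the last possibly shorter, with independent uniform signs $\varepsilon_j$. In period $j$, the loss is $1$ in state $0$ and $(1+x\varepsilon_j)/4$ in state $x\ne0$.

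Let $x_j$ be the last nonzero state that an agent has occupied up to the first step of period $j$, or $+1$ if there is none. It is independent of $\varepsilon_j$, so sitting in $x_j$ would cost $1/4$ per step in expectation. Compared with this, each step in state $0$ adds at least $1/2$. Any saving requires an exit from state $0$ during the period, and totals at most $n/2$. Each step in state $0$ produces an exit with probability $1/n$. The expected additions therefore cover the expected savings, and the agent's expected loss is at least $T/4$.

The policy that always plays $x$ loses at most $n+\sum_t(1+x\varepsilon_{j(t)})/4$, where $j(t)$ is the period of step $t$. Khintchine's inequality gives $\mathbb E|\sum_t\varepsilon_{j(t)}|\ge\sqrt{n^2\lfloor T/n\rfloor/2}\ge\sqrt{nT}/2$. The expected regret is thus at least
$$\sqrt{nT}/8-n\ge\sqrt{nT}/16\ge\sqrt{\Lambda T}/28 .$$

**(b)** There are two states. The first action swaps them. The second swaps them with probability $1-1/T$ and otherwise stays. The diameter is 1. Define the *phase* of a trajectory as the parity of its number of stays so far.

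Draw a fair bit $\sigma$. Losses are zero for the first $0.9T$ steps. Afterwards, the loss is $1$ exactly when the phase differs from $\sigma$. This is a valid loss function, because the state and the time determine the phase.

At step $0.9T+1$, an agent's phase is independent of $\sigma$, so it is wrong with probability $1/2$. It then stays wrong to the end with probability at least $0.9$. The agent's expected loss is at least $0.045T$.

If $\sigma=0$, always playing the first action costs nothing. If $\sigma=1$, always playing the second action gives the right phase at each of the last $0.1T$ steps with probability at least $(1-e^{-1.8})/2>0.4$. Averaged over $\sigma$, the best policy loses at most $0.03T$. The expected regret is at least $0.015T$. ∎
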